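# Identifying the Internal Origin of Global and Local Factors from Independent Non-Gaussian Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent factor models treat common factors as outside shocks. The hierarchical group factor model of Zhang et al. (2026) makes them portfolios of the returns they explain. We nest the two models and study the *internal share* of a factor, the fraction of its variance that originates in the units' own shocks. The panel has $N$ units and $T$ independent dates. We assume independent unit shocks with eight moments, no dominant unit, and a known number of factors of common strength $\mu\to\infty$, with $N=o(\mu T)$. Weak omitted factors are allowed. With Gaussian shocks, the internal share is not identified. If the shock laws are bounded away from normality, the weights are constant and $N=o(T^2)$, we estimate it at the minimax rate $\sqrt N/T+\mu^{-1/2}$, without instruments or knowledge of the weights. If also $T=o(N^2)$, we obtain root-$T$ normal estimators of the reduced-form characteristic coefficients, even with time-varying weights, and a chi-squared test of the latent model.

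## 1. Introduction

Do common factors come from outside a panel, or do the units generate them? In a group factor model (Andreou et al., 2019), the $N$ returns at date $t$ satisfy $Y_t=\Lambda f_t+\varepsilon_t$, where $f_t$ stacks latent global and local factors. Zhang, Wu, Pu, Lan and Feng (2026) propose a hierarchical group factor model (HGFM) in which $f_t=CZ_tY_t$ is a vector of characteristic-weighted portfolios. On the usual reading of the first model, systematic risk is an outside shock. In the second, it consists entirely of idiosyncratic shocks amplified by feedback. Principal components recover a strong factor in either case, so a good fit does not distinguish the two.

Zhang et al. take the portfolio hypothesis as given. Their stability condition also bounds the eigenvalues of the return covariance, so any fixed number of factors explains a fraction $O(1/N)$ of total variance. Their application, by contrast, reports a total $R^2$ of 0.538 for 98 stocks. This leaves open whether the hypothesis can be checked, and whether the weights can be learned when factors are strong.

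We answer both questions in the model
$$
Y_t=\Lambda f_t+u_t+\varepsilon_t,\qquad f_t=W_tY_t+\eta_t. \tag{1}
$$
Here $\eta_t$ is an outside shock and $u_t$ collects weak omitted factors. Both are independent of the unit shocks $\varepsilon_{it}$. The latent model is the case $W_t=0$. The HGFM is the case $W_t=CZ_t$, $\eta_t=0$, $u_t=0$.

An example shows the difficulty. Let $Y_{it}=f_t+\varepsilon_{it}$ with i.i.d. shocks, and let $f_t=w\bar Y_t+\eta_t$ with $w/(1-w)=\sqrt{\theta N}$. Then
$$
f_t=\sqrt{\theta N}\,\bar\varepsilon_t+\eta_t/(1-w).
$$
If the shocks and the factor have unit variance, the internal share is $\theta$, and each unit contributes only $\theta/N$. The residuals $Y_{it}-\bar Y_t$ are uncorrelated with $f_t$ for every $\theta$, and under normality they are independent of it. For other laws, nonlinear functions of the residuals, such as the gap between the cross-sectional mean and median, can be correlated with $\bar\varepsilon_t$. We show that this information survives as $N\to\infty$, even when loadings, weights and shock laws are heterogeneous and unknown.

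We assume independence across dates and across unit shocks, eight moments, and no dominant unit. The factors have common strength $\mu\to\infty$ with $N=o(\mu T)$, which includes pervasive factors ($\mu=N$). There are three main results.

1. With Gaussian shocks, one law of returns is compatible with every internal share in $[0,1]$.
2. With shocks bounded away from normality, constant weights and $N=o(T^2)$, a noniterative estimator recovers the shares at rate $\sqrt N/T+\mu^{-1/2}$. No estimator has a better rate, even for one factor and a known shock law.
3. With such shocks, a fixed time-varying characteristic design and $\sqrt N\ll T\ll N^2$, the reduced-form characteristic coefficients have root-$T$ normal estimators. In a one-factor submodel with smooth symmetric shocks, the local variance bound is $J/(J-1)$, where $J$ is the standardized Fisher information of a shock. The estimator can be tuned to approach this bound.

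**Related literature.** We draw on three lines of work. The first is inference in large factor models, with strong factors (Bai, 2003; Andreou et al., 2019) or weaker ones (Fan, Yan and Zheng, 2024). That theory recovers the factors but not their origin. Our first step, which forms trimmed principal-component portfolios on a separate sample, follows Fan and Liao (2022).

The second concerns the micro origins of aggregate risk. Jovanovic (1987) showed that strategic interaction can turn small independent shocks into aggregate risk. Separating this from a common shock is a version of the reflection problem (Manski, 1993). Empirical approaches use large units (Gabaix, 2011), an observed input–output network (Foerster, Sarte and Watson, 2011), or a structural model of the aggregate's distribution (Lai and Nirei, 2009). Granular instruments (Gabaix and Koijen, 2024; Banafti and Lee, 2022; Hahn et al., 2026) need known weights that lie outside the span of the loadings. In the example above, the granular instrument is identically zero. We know of no earlier estimator of the internal share for unknown, diffuse weights.

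The third is identification through non-normality. The example reflects the characterization of the normal law by Kagan, Linnik and Rao (1965). Independent component analysis (Comon, 1994; Bonhomme and Robin, 2009) estimates a whole mixing matrix, which in dimension $N$ requires $T$ at least of order $N$ (Auddy and Yuan, 2023). Jung, Chung and Lee (2021) show that entrywise transformations act differently on additive and multiplicative spikes. Our filters adapt the higher-order orthogonal moments of Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025), who found a Gaussian barrier in partially linear regression. The rate $\sqrt N/T$ is familiar from estimating explained variance with observed regressors (Verzelen and Gassiat, 2018). Here the regressors are unobserved, and their linear relation with the factor is absorbed by the unknown loadings.

Section 2 presents the model, its identification and the estimator. Section 3 states the theory, and Section 4 concludes. All proofs are in the Appendix.

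## 2. The Model and Methodology

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|X\|_q=(E|X|^q)^{1/q}$.

### 2.1 A Factor Model with Feedback

The number $r$ of factors is fixed and known. If $R_t=(I-W_t\Lambda)^{-1}$ exists, model (1) has the reduced form
$$
Y_t=\Lambda f_t+u_t+\varepsilon_t,\qquad f_t=\Gamma_t^\top\varepsilon_t+\zeta_t, \tag{2}
$$
where $\Gamma_t^\top=R_tW_t$ and $\zeta_t=R_t(W_tu_t+\eta_t)$. Conversely, (2) implies (1) with $W_t=(I+\Gamma_t^\top\Lambda)^{-1}\Gamma_t^\top$ whenever this inverse exists. We take (2) as the model.

The matrices $\Lambda$ and $\Gamma_t$ are nonrandom, with rows $\lambda_i^\top$ and $\gamma_{it}^\top$. The loading $\lambda_i$ is the response of unit $i$ to the factors. The *influence* $\gamma_{it}$ is the response of the factors to that unit's shock. Put $\bar\gamma_i=\max_t|\gamma_{it}|$ and fix a constant $L\ge1$.

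**Condition 1.** The $\varepsilon_{it}$ are independent over $i$ and $t$. The law $P_i$ of $\varepsilon_{it}$ has mean zero and variance $\sigma_i^2\ge1/L$, and $\|\varepsilon_{it}\|_8\le L$. The pairs $(\zeta_t,u_t)$ are centered, independent over $t$, and independent of all unit shocks, with $\|\zeta_t\|_8\le L$ and $\|u_{it}\|_8\le LN^{-1/2}$.

**Condition 2.** For some $\mu\in[1,N]$ and all $t$,
$$
\operatorname{Var}(f_t)\succeq I/L,\qquad \Lambda^\top\Lambda\succeq\mu I/L,\qquad \max_i|\lambda_i|\le L\sqrt{\mu/N},\qquad \sum_i\bar\gamma_i^4\le L/N .
$$

Condition 1 leaves the dependence among $\zeta_t,u_{1t},\dots,u_{Nt}$ unrestricted. The last part of Condition 2 rules out dominant units. No stability bound is imposed, and the multiplier $R_t=I+\Gamma_t^\top\Lambda$ may diverge.

We call the model *static* if $\Gamma_t=\Gamma$ and the law of $(\zeta_t,u_t)$ does not depend on $t$. In that case let $\Phi=\operatorname{diag}(\sigma_i^2)$ and $\Sigma=\operatorname{Var}(f_t)$. For a set $\mathcal G$ of units, the factor variance originating in $\mathcal G$ is
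$$
\Theta_{\mathcal G}=\sum_{i\in\mathcal G}\sigma_i^2\gamma_i\gamma_i^\top .
$$
We drop the subscript when $\mathcal G$ contains all units. The **internal shares** $\theta_1\ge\dots\ge\theta_r$ are the eigenvalues of $\Sigma^{-1}\Theta$. They lie in $[0,1]$ and do not depend on the normalization of the factors. They all equal zero in the latent model and one in the HGFM.

### 2.2 Model Identifiability

Under normality, an exact latent factor model can be rewritten with any internal shares.

**Proposition 1.** *Let $\Sigma\succ0$, let $\Phi\succ0$ be diagonal, and let $\Gamma$ satisfy $\Gamma^\top\Phi\Gamma\preceq\Sigma$. Put $\Pi=\Phi\Gamma\Sigma^{-1}$. In model (2), take $\Lambda=\Lambda_0-\Pi$ and independent vectors*
$$
\varepsilon_t\sim N(0,\Phi),\qquad \zeta_t\sim N(0,\Sigma-\Gamma^\top\Phi\Gamma),\qquad u_t\sim N(0,\Pi\Sigma\Pi^\top).
$$
*Then $Y_t\sim N(0,\Lambda_0\Sigma\Lambda_0^\top+\Phi)$, whatever the value of $\Gamma$.*

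We therefore impose the following condition.

**Condition 3.** Each $P_i$ is at Lévy distance at least $1/L$ from every normal law.

Call a function $h$ a *filter* for a law $P$ if, for $\varepsilon\sim P$,
$$
Eh(\varepsilon)=Eh'(\varepsilon)=Eh''(\varepsilon)=0,\qquad E\{\varepsilon h(\varepsilon)\}=1. \tag{3}
$$
A filter $h_i$ for $P_i$ satisfies $E\{h_i(\varepsilon_{it})f_t\}=\gamma_{it}$. The derivative conditions make this moment insensitive to small shifts of the argument, such as those caused by an error in $\lambda_i$. This is what separates influences from loadings. A normal law has no filter, because then $E\{\varepsilon h(\varepsilon)\}=\sigma^2Eh'(\varepsilon)$.

Let $\mathcal P$ be the set of laws allowed by Conditions 1 and 3. A *dictionary* is a finite vector $\psi$ of real Schwartz functions. Let $\chi(x)$ be the matrix with the four rows $\psi(x)^\top$, $\psi'(x)^\top$, $\psi''(x)^\top$ and $x\psi(x)^\top$, and put $M(P)=\int\chi\,dP$.

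**Proposition 2.** *There are a dictionary $\psi$ and a constant $\kappa>0$, depending only on $L$, such that*
$$
M(P)M(P)^\top\succeq\kappa^2I_4\qquad\text{for all }P\in\mathcal P. \tag{4}
$$

Fix any dictionary satisfying (4). Define
$$
\mathcal A(M)=M^\top(MM^\top)^{-1}(0,0,0,1)^\top
$$
if $MM^\top\succeq\kappa^2I/4$, and $\mathcal A(M)=0$ otherwise. With $M_i=M(P_i)$ and $\alpha_i=\mathcal A(M_i)$, the function $h_i=\alpha_i^\top\psi$ is a filter for $P_i$.

### 2.3 The Filtered-Residual Estimator

Choose $m\le T/5$. Split the dates into three sets $\mathcal T_1,\mathcal T_2,\mathcal T_3$ of size $m$ and a remainder $\mathcal T$ of size $n=T-3m$. Split $\mathcal T$ as evenly as possible into $\mathcal T'$ and $\mathcal T''$.

**Algorithm 1.**

1. *Portfolios.* Compute the largest eigenvalue $\hat\mu$ of $m^{-1}\sum_{\mathcal T_1}Y_tY_t^\top$ and the $N\times r$ matrix of its leading orthonormal eigenvectors. Project each row onto the ball of radius $L^2N^{-1/2}$ and divide by $\sqrt{\hat\mu}$. Call the result $V$, with rows $v_i^\top$, and set $\hat f_t=V^\top Y_t$.
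2. *Residuals.* Set $\hat\Sigma=m^{-1}\sum_{\mathcal T_2}\hat f_t\hat f_t^\top$, $\hat\lambda_i=\hat\Sigma^{-1}m^{-1}\sum_{\mathcal T_2}\hat f_tY_{it}$ and $\hat e_{it}=Y_{it}-\hat\lambda_i^\top\hat f_t$.
3. *Filters.* Set $\hat M_i=m^{-1}\sum_{\mathcal T_3}\chi(\hat e_{it})$, $\hat\alpha_i=\mathcal A(\hat M_i)$ and $\hat h_i=\hat\alpha_i^\top\psi$. Set $\hat\sigma_i^2=\min\{L^2,\,m^{-1}\sum_{\mathcal T_3}\hat e_{it}^2\}$.
4. *Influences.* Let $\hat\gamma_i'$ and $\hat\gamma_i''$ be the averages of $\hat h_i(\hat e_{it})\hat f_t-v_i$ over $\mathcal T'$ and $\mathcal T''$.
5. *Shares.* Let $\hat\Theta_{\mathcal G}$ be the symmetric part of $\sum_{i\in\mathcal G}\hat\sigma_i^2\hat\gamma_i'\hat\gamma_i''^{\top}$. Return the ordered eigenvalues $\hat\theta_k$ of $\hat\Sigma^{-1}\hat\Theta$.

The algorithm uses $r$ and the bound $L$. It does not use $\mu$, the weights or the shock laws. The matrix $H=V^\top\Lambda$ is the usual rotation of estimated factors.

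## 3. Theoretical Results

Limits are taken along arbitrary sequences of models with $L$ and $r$ fixed, so the rates are uniform over the stated classes.

### 3.1 Consistency and the Minimax Rate

Let $\delta_{NT}=\sqrt N/T+\mu^{-1/2}$.

**Theorem 1.** *Suppose that the model is static and Conditions 1–3 hold. Let $\mu\to\infty$, $N=o(\mu T)$, $N=o(T^2)$ and $m=\lfloor T/5\rfloor$. Then $|H|+|H^{-1}|=O_p(1)$ and, for any nonrandom set $\mathcal G$,*
$$
|\hat\Theta_{\mathcal G}-H\Theta_{\mathcal G}H^\top|+|\hat\Sigma-H\Sigma H^\top|+\max_k|\hat\theta_k-\theta_k|=O_p(\delta_{NT}).
$$

The theorem allows $N\gg T$. In that range a typical influence, of size $N^{-1/2}$, is much smaller than its sampling error, yet the shares are estimated consistently.

**Theorem 2.** *Let $r=1$, and let every $P_i$ equal a fixed law $P$ with mean zero, variance one and a finite eighth moment. For a sufficiently large fixed $L$, let $\mathcal M$ be the class of such static models satisfying Conditions 1 and 2. There is $c>0$ such that, as $\mu\to\infty$,*
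$$
\liminf\ \inf_{\tilde\theta}\ \sup_{\mathcal M}\ \Pr\{|\tilde\theta-\theta_1|\ge c\min(1,\delta_{NT})\}\ge1/3,
$$
*where the infimum is over all estimators. If $P$ is normal, the same holds with $1/2$ in place of $c\min(1,\delta_{NT})$.*

In the setting of Theorem 2 with $N=o(\mu T)$, uniformly consistent estimation is therefore possible **if and only if $P$ is not normal and $N=o(T^2)$.**

We next separate global from local factors. Suppose there is a fixed number $S\ge2$ of known groups, with known ranks $r_g$ and $r_l$. Let $f_t$ stack $f_{g,t},f_{l,1,t},\dots,f_{l,S,t}$. Group $s$ loads only on $(f_{g,t},f_{l,s,t})$, with loadings $(B_s,U_s)$. Let $\mathcal S_g$ and $\mathcal S_s$ be the coordinate subspaces of $\mathbb R^r$ corresponding to $f_{g,t}$ and to $(f_{g,t},f_{l,s,t})$. For a subspace $\mathcal S$ with basis matrix $A$, put
$$
\tau_{\mathcal G}(\mathcal S)=\operatorname{tr}\{(A^\top\Sigma A)^{-1}A^\top\Theta_{\mathcal G}A\}.
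$$
Then $\tau_{\mathcal G}(\mathcal S_g)/r_g$ is the average share of the global factors that originates in $\mathcal G$. The corresponding share of the local factors of group $s$, after projecting out the global factors, is $\{\tau_{\mathcal G}(\mathcal S_s)-\tau_{\mathcal G}(\mathcal S_g)\}/r_l$.

Estimate $\mathcal S_s$ by the leading $r_g+r_l$ right singular vectors of the estimated loading matrix of group $s$. Estimate $\mathcal S_g$ by the leading $r_g$ eigenvectors of the sum of the resulting $S$ projections.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $(B_s,U_s)^\top(B_s,U_s)\succeq\mu I/L$ for every $s$. The plug-in global and local shares then have error $O_p(\delta_{NT}+\sqrt{N/(\mu T)})$. For $\mu=N$, this is $O_p(\delta_{NT})$.*

Taking $\mathcal G$ to be an industry estimates how much of the global factor that industry generates.

### 3.2 Asymptotic Normality

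We now introduce characteristics and allow the weights to vary over time.

**Condition 4.** The matrices $Z_t\in\mathbb R^{K\times N}$ are nonrandom, with $K$ fixed and entries bounded by $L$. For every $t$, $Q_t=Z_tZ_t^\top/N\succeq I/L$.

Let $q_{it}$ be column $i$ of $Q_t^{-1}Z_t$. The reduced-form characteristic coefficients and their average are
$$
D_t=N^{-1/2}Q_t^{-1}Z_t\Gamma_t,\qquad \bar D=n^{-1}\sum_{t\in\mathcal T}D_t .
$$
We estimate $\bar D$ by
$$
\hat D=\frac1n\sum_{t\in\mathcal T}\big(\hat x_t\hat f_t^\top-N^{-1/2}Q_t^{-1}Z_tV\big),\qquad \hat x_t=N^{-1/2}\sum_iq_{it}\hat h_i(\hat e_{it}).
$$
Define $x_t=N^{-1/2}\sum_iq_{it}h_i(\varepsilon_{it})$ and
$$
\Omega_0=n^{-1}\sum_{t\in\mathcal T}\operatorname{Var}\{\operatorname{vec}(x_tf_t^\top)\},\qquad \Omega=(H\otimes I_K)\,\Omega_0\,(H\otimes I_K)^\top.
$$
Let $\hat\Omega$ be the sample covariance of $\operatorname{vec}(\hat x_t\hat f_t^\top)$ over $\mathcal T$.

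**Theorem 3.** *Suppose that Conditions 1–4 hold. Let $\mu\to\infty$, $N=o(\mu m)$, $NT=o(m^3)$ and $T=o(N^2)$. Then*
$$
\sqrt n(\hat D-\bar DH^\top)=n^{-1/2}\sum_{t\in\mathcal T}(x_tf_t^\top-D_t)H^\top+o_p(1). \tag{5}
$$
*If $\lambda_{\min}(\Omega_0)$ is bounded away from zero, then*
$$
\Omega^{-1/2}\sqrt n\operatorname{vec}(\hat D-\bar DH^\top)\xrightarrow{d}N(0,I_{Kr}).
$$
*If $D_t$ is constant over time, then $\hat\Omega-\Omega=o_p(1)$. Under the latent model $\Gamma_t\equiv0$, both provisos hold, and*
$$
n\operatorname{vec}(\hat D)^\top\hat\Omega^{-1}\operatorname{vec}(\hat D)\xrightarrow{d}\chi^2_{Kr}.
$$

Whenever $\sqrt N\ll T\ll N^2$ and $N=o(\mu T)$, the growth conditions hold for some $m=o(T)$. Sample splitting then has no first-order cost.

**Remark 1 (Recovering the portfolio weights).** If $W_t=CZ_t$, then $\bar D^\top=\sqrt N\bar RC$, where $\bar R$ is the average of $R_t$ over $\mathcal T$. When $\bar R$ is nonsingular, $\bar D$ determines the row space of $C$. In the HGFM, $Z_t$ is block diagonal, and a vector in this row space has group blocks $c_0+c_j$ with $c_0\in\operatorname{row}(C_g)$ and $c_j\in\operatorname{row}(C_{l,j})$. Suppose that $\bigcap_{j\ne s}\operatorname{row}(C_{l,j})=\{0\}$ for every $s$. Vectors that vanish outside block $s$ then have $c_0=0$ and yield $\operatorname{row}(C_{l,s})$. Vectors with equal blocks have all $c_j=0$ and yield $\operatorname{row}(C_g)$.

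The next result gives the exact local cost of observing neither the shocks nor the loadings.

**Theorem 4.** *Let $r=K=1$ and $Z_t=z^\top$, where $z$ has bounded entries and $|z|^2=N$. Let all shocks have a common law in $\mathcal P$ with variance one and a symmetric, positive, continuously differentiable density $p$. Suppose that $\varphi=-p'/p$ has a finite fourth moment, and put $J=E\varphi(\varepsilon)^2>1$. Consider the submodel, indexed by $D\in[-1,1]$,*
$$
\Gamma=Dz/\sqrt N,\qquad \Lambda=\sqrt{\mu/N}\,\mathbf 1-\Gamma/J,\qquad \zeta_t\sim N(0,1),\qquad u_t=0 .
$$

*(a) Over all estimators $\tilde D$,*
$$
\lim_{b\to\infty}\liminf_{T\to\infty}\ \inf_{\tilde D}\sup_{|D|\le b/\sqrt T}T\,E(\tilde D-D)^2\ge\frac J{J-1}.
$$

*(b) For every $c>0$, some dictionary satisfying (4) gives $\Omega_0\le J/(J-1)+c+O(|D|)$.*

The constant is the Cramér–Rao constant for separating a Gaussian source from a non-Gaussian one (Tichavský, Koldovský and Oja, 2006). Here $J$ is the information of a single shock, although the aggregate $z^\top\varepsilon_t/\sqrt N$ is asymptotically normal. The dictionary in (b) is tuned to $p$ but remains valid for every law in $\mathcal P$.

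### 3.3 Rank Selection

The number of positive shares is $\operatorname{rank}\Gamma$, which equals $\operatorname{rank}W$ in (1). The number of unit shares counts the independent factor combinations with no outside component. Put $\hat t=(\sqrt N/T+\hat\mu^{-1/2})^{1/2}$.

**Corollary 2.** *Under the assumptions of Theorem 1, suppose that every $\theta_k$ lies in $\{0,1\}\cup[c,1-c]$ for a fixed $c>0$. With probability tending to one, these two numbers equal $\#\{k:\hat\theta_k>\hat t\}$ and $\#\{k:\hat\theta_k>1-\hat t\}$, respectively.*

## 4. Conclusion

With independent non-Gaussian shocks and the stated strength and growth conditions, the hypothesis that factors are generated by the panel can be confronted with data. For constant weights, the internal shares are estimable at the minimax rate. Observed characteristics give a test of the latent model and inference on the reduced-form weights, without a stability bound or a Jacobian term.

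The identifying assumption is independence, which is stronger than zero correlation. It excludes common stochastic volatility in the unit shocks and outside shocks that change their distribution. We have also not treated serial dependence or factors of unequal strength, and we report no simulations or empirical estimates. These are natural next steps.

## Appendix: Proofs

The symbol $\lesssim$ hides constants that do not depend on $N,T,m,\mu,i$ or $t$. We use the following consequence of the Marcinkiewicz–Zygmund inequality. For independent centered $X_j$ of fixed dimension and $2\le q\le8$,
$$
\Big\|\sum_jX_j\Big\|_q\lesssim\Big(\sum_j\|X_j\|_q^2\Big)^{1/2}. \tag{A1}
$$
Condition 2 gives $\sum_i\bar\gamma_i^2\le\sqrt L$, so $\|f_t\|_8\lesssim1$.

### A.1 Proofs of Propositions 1 and 2

*Proposition 1.* Write $Y_t=\Lambda_0f_t+(\varepsilon_t-\Pi f_t)+u_t$. We have $\operatorname{Var}(f_t)=\Sigma$ and $\operatorname{Cov}(\varepsilon_t-\Pi f_t,f_t)=\Phi\Gamma-\Pi\Sigma=0$. The three terms are therefore independent and Gaussian, with covariances $\Lambda_0\Sigma\Lambda_0^\top$, $\Phi-\Pi\Sigma\Pi^\top$ and $\Pi\Sigma\Pi^\top$. ∎

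*Proposition 2.* Let $\psi$ consist of the first $k$ Hermite functions, and let $\kappa_k(P)$ be the smallest eigenvalue of $M(P)M(P)^\top$. It is weakly continuous in $P$ and nondecreasing in $k$. The set $\mathcal P$ is weakly compact, because the eighth-moment bound gives tightness and continuity of the first two moments. It thus suffices to show that the increasing open sets $\{\kappa_k>0\}$ cover $\mathcal P$.

Suppose that $\kappa_k(P)=0$ for all $k$. The left null spaces of the matrices $M(P)$ are nested in $\mathbb R^4$, so they share a vector $(c_0,\dots,c_3)\ne0$. Hence
$$
E\{c_0w(\varepsilon)+c_1w'(\varepsilon)+c_2w''(\varepsilon)+c_3\varepsilon w(\varepsilon)\}=0
$$
for every Hermite function $w$. Their span is dense in the Schwartz space, so the identity holds for all Schwartz functions. A smooth cutoff and dominated convergence extend it to $w(x)=e^{\mathrm i\omega x}$. The characteristic function $\phi$ of $P$ therefore satisfies
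$$
(c_0+\mathrm ic_1\omega-c_2\omega^2)\phi(\omega)=\mathrm ic_3\phi'(\omega).
$$
If $c_3=0$, the polynomial vanishes near zero and all $c_j$ are zero. Otherwise $\phi$ is the exponential of a polynomial. By Marcinkiewicz (1939), such a characteristic function is normal, which contradicts Condition 3. ∎

### A.2 Preliminary Lemmas

Assume Conditions 1–3, $m,\mu\to\infty$ and $N=o(\mu m)$. Let $E_j$ denote expectation given all variables dated in $\mathcal T_1,\dots,\mathcal T_j$. Define
$$
\nu=m^{-1/2}+N^{-1/2},\qquad a_i=\lambda_i-H^\top\hat\lambda_i,\qquad \rho_i=\nu+|a_i|+\bar\gamma_i .
$$
Note that $\sqrt N\nu\ge1$. Let $\bar\Sigma$ be the average of $\operatorname{Var}(f_t)$ over $\mathcal T_2$.

**Lemma 1.** *With probability tending to one,*
$$
\hat\mu\asymp\mu,\qquad |H|+|H^{-1}|\lesssim1,\qquad \max_i|v_i|\lesssim(N\mu)^{-1/2}. \tag{A2}
$$
*Moreover, $\hat\Sigma=H\bar\Sigma H^\top+O_p(m^{-1/2}+\mu^{-1/2})$, and*
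$$
N^{-1}\sum_i\rho_i^j=O_p(\nu^j),\qquad j=1,\dots,4. \tag{A3}
$$

*Proof.* Write the $m\times N$ data matrix on $\mathcal T_1$ as $F\Lambda^\top+\mathsf U+\mathsf E$. Latała (2005) shows that a matrix $X$ with independent centered entries satisfies
$$
E\|X\|_{\rm op}\lesssim\max_i\Big(\sum_jEX_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_iEX_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}EX_{ij}^4\Big)^{1/4}.
$$
Together with $E|\mathsf U|^2\lesssim m$, this gives $\|\mathsf U+\mathsf E\|_{\rm op}=O_p(\sqrt N+\sqrt m)=o_p(\sqrt{m\mu})$. The matrix $F^\top F/m$ is within $O_p(m^{-1/2})$ of its mean. With probability tending to one, $F\Lambda^\top$ therefore has $r$ singular values of order $\sqrt{m\mu}$.

Weyl's inequality gives $\hat\mu\asymp\mu$. By Wedin's $\sin\Theta$ theorem, the eigenvector matrix is within $o_p(1)$ of an orthonormal basis $U_0$ of the column space of $\Lambda$. The rows of $U_0$ have length at most $L^{3/2}N^{-1/2}$, so the projection in Step 1 does not increase the Frobenius distance to $U_0$. Thus $H=\hat\mu^{-1/2}U_0^\top\Lambda+o_p(1)$, and (A2) follows.

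Now condition on $\mathcal T_1$ and work on the event (A2). For $t\notin\mathcal T_1$,
$$
\hat f_t=Hf_t+\xi_t,\qquad \xi_t=V^\top(u_t+\varepsilon_t),\qquad \|\xi_t\|_8\lesssim\mu^{-1/2},
$$
by the triangle inequality for $u_t$ and (A1) for $\varepsilon_t$. This proves the claim about $\hat\Sigma$.

The coefficient of $\varepsilon_{it}$ in $\hat f_t$ is $g_{it}=H\gamma_{it}+v_i$. Least squares gives $a_i=-H^\top\hat\Sigma^{-1}b_i$, where
$$
b_i=m^{-1}\sum_{t\in\mathcal T_2}\hat f_t\,(\varepsilon_{it}+u_{it}-\lambda_i^\top H^{-1}\xi_t).
$$
We have $E_1(\hat f_t\varepsilon_{it})=\sigma_i^2g_{it}$ and $\|u_{it}-\lambda_i^\top H^{-1}\xi_t\|_8\lesssim N^{-1/2}$. By (A1) and Hölder's inequality, $\|b_i\|_4\lesssim\bar\gamma_i+\nu$. Since $N^{-1}\sum_i\bar\gamma_i^4\le L\nu^4$, Markov's inequality proves (A3) for $j=4$. Jensen's inequality gives the other cases. ∎

**From here through Section A.4, we work on (A2), and $\|\cdot\|_q$ is conditional on $\mathcal T_1$ and $\mathcal T_2$.** In particular, the $\rho_i$ are fixed. For $t\in\mathcal T_3\cup\mathcal T$,
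$$
\hat e_{it}=\varepsilon_{it}+d_{it},\qquad d_{it}=u_{it}+a_i^\top f_t-\hat\lambda_i^\top\xi_t. \tag{A4}
$$
Separate the unit's own shock by writing
$$
d_{it}=\beta_{it}\varepsilon_{it}+d_{it}^-,\qquad \hat f_t=g_{it}\varepsilon_{it}+f_{it}^-,\qquad \beta_{it}=a_i^\top\gamma_{it}-\hat\lambda_i^\top v_i .
$$
The pair $(d_{it}^-,f_{it}^-)$ is centered and independent of $\varepsilon_{it}$. Since $|\hat\lambda_i|\lesssim|\lambda_i|+|a_i|\lesssim\sqrt\mu\,\rho_i$,
$$
\|d_{it}\|_8+\|d_{it}^-\|_8\lesssim\rho_i,\quad \|\hat f_t\|_8+\|f_{it}^-\|_8\lesssim1,\quad |\beta_{it}|\lesssim\rho_i^2,\quad |g_{it}|\lesssim\min(1,\rho_i). \tag{A5}
$$

**Lemma 2.** *There are centered vectors $\ell_i$, each a function of $(\varepsilon_{it})_{t\in\mathcal T_3}$ alone, such that*
$$
\|\ell_i\|_8\lesssim m^{-1/2},\qquad \|\hat\alpha_i-\alpha_i\|_8\lesssim\min(1,\rho_i),\qquad \|\hat\alpha_i-\alpha_i-\ell_i\|_4\lesssim\min(\rho_i,\rho_i^2).
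$$

*Proof.* Write $\hat M_i-M_i=X_i+\tilde X_i$, where $X_i=m^{-1}\sum_{\mathcal T_3}\{\chi(\varepsilon_{it})-M_i\}$. By (A1), $\|X_i\|_8\lesssim m^{-1/2}$.

The term $\tilde X_i$ averages the conditionally independent variables $\chi(\varepsilon_{it}+d_{it})-\chi(\varepsilon_{it})$. Each has $L^8$ norm $\lesssim\rho_i$ and mean
$$
\beta_{it}E\{\varepsilon_{it}\chi'(\varepsilon_{it})\}+O(\rho_i^2)=O(\rho_i^2).
$$
By (A1) and $m^{-1/2}\le\rho_i$, we get $\|\tilde X_i\|_8\lesssim\min(\rho_i,\rho_i^2)$.

The map $\mathcal A$ is bounded. It has uniformly bounded first and second derivatives on the ball of radius $\kappa/4$ about $M_i$. With $\dot{\mathcal A}_i$ its derivative at $M_i$, it follows that for every $M$,
$$
|\mathcal A(M)-\alpha_i|\lesssim|M-M_i|,\qquad |\mathcal A(M)-\alpha_i-\dot{\mathcal A}_i(M-M_i)|\lesssim|M-M_i|^2 .
$$
Take $\ell_i=\dot{\mathcal A}_iX_i$. ∎

**Lemma 3.** *For $t\in\mathcal T$,*
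$$
E_3\{\hat h_i(\hat e_{it})\hat f_t\}-v_i=H\gamma_{it}+G_{it}\ell_i+\mathsf r_{it},
$$
*where $G_{it}$ is determined by $\mathcal T_1$ and $\mathcal T_2$, $|G_{it}|\lesssim\rho_i$, and $\|\mathsf r_{it}\|_2\lesssim\min(\rho_i^2,\rho_i^3)$.*

*Proof.* Drop the indices and put $\varrho=\min(\rho^2,\rho^3)$. The derivatives of $\hat h$ up to order three are uniformly bounded. Taylor's theorem and (A5) give
$$
E_3\{\hat h(\varepsilon+d)\hat f\}=E_3\{\hat h(\varepsilon)\hat f\}+E_3\{\hat h'(\varepsilon)d\hat f\}+\tfrac12E_3\{\hat h''(\varepsilon)d^2\hat f\}+O(\varrho).
$$
Let $\pi_1=E_3\hat h'(\varepsilon)$, $\pi_2=E_3\hat h''(\varepsilon)$ and $\pi_3=E_3\{\varepsilon\hat h(\varepsilon)\}$. The first term on the right equals $\pi_3g$.

Since $(d^-,f^-)$ is centered and independent of $\varepsilon$,
$$
E_3[\{\hat h'(\varepsilon)-\pi_1\}d\hat f]=\beta g\,E_3[\{\hat h'(\varepsilon)-\pi_1\}\varepsilon^2]=O(\varrho).
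$$
Next, $E_3[\{\hat h''(\varepsilon)-\pi_2\}d^2\hat f]$ is $O(\rho^2)$ by (A5). It is also $O(\rho^3)$, because $(d^-)^2f^-$ is independent of $\varepsilon$ and
$$
d^2\hat f-(d^-)^2f^-=d^2g\varepsilon+\beta\varepsilon(d+d^-)f^-
$$
has $L^1$ norm $O(\rho^3)$. Therefore
$$
E_3\{\hat h(\hat e)\hat f\}=g+\big[(\pi_3-1)g+\pi_1E_2(d\hat f)\big]+\tfrac12\pi_2E_2(d^2\hat f)+O(\varrho).
$$

By (3), the numbers $\pi_1$, $\pi_2$ and $\pi_3-1$ are entries of $M_i(\hat\alpha_i-\alpha_i)$. The bracket thus has the form $G(\hat\alpha-\alpha)$ with $|G|\lesssim\rho$. By Lemma 2, both $G(\hat\alpha-\alpha-\ell)$ and the term in $\pi_2$ have $L^2$ norm $\lesssim\varrho$. Finally, $g-v=H\gamma$. ∎

### A.3 Proofs of Theorem 1 and Its Corollaries

Put $\delta=\sqrt N\nu^2\asymp\sqrt N/T+N^{-1/2}$. Then $\nu\le\delta\lesssim\delta_{NT}\to0$. Stack the two sets of estimated influences as
$$
\hat\Gamma'=\Gamma H^\top+\mathsf B+\mathsf N',\qquad \hat\Gamma''=\Gamma H^\top+\mathsf B+\mathsf N'',
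$$
where $\mathsf B$ is the bias under $E_3$. The noise matrices $\mathsf N'$ and $\mathsf N''$ are conditionally independent and centered.

*Bias.* Lemmas 2 and 3 give $E_2|\mathsf B|^2\lesssim\sum_i\rho_i^4$. By (A3), $|\mathsf B|=O_p(\delta)$.

*Noise.* Let $\Upsilon_k$ be the covariance under $E_3$ of the $N$-vector $(\hat h_i(\hat e_{it})\hat f_{kt})_i$. Write this vector as $X^0+X^1$, where $X_i^0=h_i(\varepsilon_{it})\hat f_{kt}$. For a unit vector $w$, (A1) and $Eh_i(\varepsilon_{it})=0$ give
$$
\|w^\top X^0\|_2\le\Big\|\sum_iw_ih_i(\varepsilon_{it})\Big\|_4\|\hat f_t\|_4\lesssim1.
$$
Also $|X_i^1|\lesssim(|\hat\alpha_i-\alpha_i|+|d_{it}|)|\hat f_t|$. Hence $E_2|X^1|^2\lesssim\sum_i\rho_i^2$, and $E_3|X^1|^2=O_p(N\nu^2)$.

It follows that $\Upsilon_k$ is dominated by a constant multiple of $I_N$ plus a positive semidefinite matrix with trace $O_p(N\nu^2)$. Since $1\le N\nu^2=\sqrt N\delta$,
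$$
\|\Upsilon_k\|_{\rm op}=O_p(N\nu^2),\qquad |\Upsilon_k|=O_p(\sqrt N).
$$

Let $\hat\Phi_{\mathcal G}=\operatorname{diag}(\hat\sigma_i^2\mathbf 1\{i\in\mathcal G\})$, whose entries are bounded. Each column $w$ of $\hat\Phi_{\mathcal G}(\Gamma H^\top+\mathsf B)$ has norm $O_p(1)$ and is fixed under $E_3$. For columns $\mathsf N_j'$ and $\mathsf N_k''$ of the noise matrices,
$$
E_3(w^\top\mathsf N'_j)^2=O_p(N\nu^2/T)=O_p(\delta^2),
$$
and likewise for $\mathsf N_k''$, while
$$
E_3(\mathsf N_j'^\top\hat\Phi_{\mathcal G}\mathsf N_k'')^2\lesssim T^{-2}\operatorname{tr}(\hat\Phi_{\mathcal G}\Upsilon_j\hat\Phi_{\mathcal G}\Upsilon_k)=O_p(N/T^2).
$$
Consequently $\hat\Theta_{\mathcal G}=H\Gamma^\top\hat\Phi_{\mathcal G}\Gamma H^\top+O_p(\delta)$.

*Variances.* By (A1) and (A5), $\|\hat\sigma_i^2-\sigma_i^2\|_2\lesssim\min(1,\rho_i+\rho_i^2)\lesssim\rho_i$. Hence
$$
|\Gamma^\top\hat\Phi_{\mathcal G}\Gamma-\Theta_{\mathcal G}|\le\Big(\sum_i|\gamma_i|^4\Big)^{1/2}\Big(\sum_i|\hat\sigma_i^2-\sigma_i^2|^2\Big)^{1/2}=O_p(\nu).
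$$

This proves the bound for $\hat\Theta_{\mathcal G}$, and Lemma 1 gives the bound for $\hat\Sigma$. The matrix $(H\Sigma H^\top)^{-1}H\Theta H^\top$ is similar to $\Sigma^{-1}\Theta$. Weyl's inequality applied to $\hat\Sigma^{-1/2}\hat\Theta\hat\Sigma^{-1/2}$ gives the bound for the shares. ∎

*Corollary 1.* The value of $\tau_{\mathcal G}$ is unchanged when $(\mathcal S,\Sigma,\Theta_{\mathcal G})$ is replaced by $(H^{-\top}\mathcal S,H\Sigma H^\top,H\Theta_{\mathcal G}H^\top)$. The rows of $\Lambda H^{-1}$ in group $s$ span $H^{-\top}\mathcal S_s$, and the nonzero singular values of this block are of order $\sqrt\mu$. By (A3), $|\hat\Lambda-\Lambda H^{-1}|=O_p(\sqrt N\nu)$. Wedin's theorem shows that each projection is estimated with error $O_p(\sqrt{N/\mu}\,\nu)$.

The intersection of these $S$ spaces is $H^{-\top}\mathcal S_g$. It is the eigenspace of the sum of their projections for the largest eigenvalue $S$. The gap to the next eigenvalue is positive and continuous in $H$, so it is bounded below on the compact set of matrices allowed by (A2). The global space is therefore estimated at the same rate.

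The trace defining $\tau_{\mathcal G}$ is a smooth function of the projection and the two matrices, so Theorem 1 completes the proof. For $\mu=N$, use $T^{-1/2}\le\sqrt N/T+N^{-1/2}$. ∎

*Corollary 2.* By (A2), $\hat t\asymp\delta_{NT}^{1/2}$ with probability tending to one. This threshold tends to zero and dominates the error in Theorem 1. ∎

### A.4 Proof of Theorem 3

The assumptions imply $\sqrt N\nu^2\to0$ and $\sqrt{NT}\nu^3\to0$. The vectors $q_{it}$ are uniformly bounded.

*Bias.* By Lemma 3,
$$
E_3\hat D-\bar DH^\top=N^{-1/2}\sum_i\frac1n\sum_{t\in\mathcal T}q_{it}(G_{it}\ell_i+\mathsf r_{it})^\top .
$$
The $\ell_i$ are independent and centered. The $L^2$ norm of the right side is therefore at most a constant times
$$
m^{-1/2}\Big(N^{-1}\sum_i\rho_i^2\Big)^{1/2}+N^{-1/2}\sum_i\rho_i^3=O_p(\sqrt N\nu^3)=o_p(T^{-1/2}).
$$

*Replacing $\hat x_t$ by $x_t$.* Lemma 2 and Taylor's theorem give
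$$
\hat h_i(\hat e_{it})-h_i(\varepsilon_{it})=\ell_i^\top\psi(\varepsilon_{it})+h_i'(\varepsilon_{it})d_{it}+\omega_{it},\qquad \|\omega_{it}\|_4\lesssim\rho_i^2 .
$$
Multiply by $N^{-1/2}q_{it}$, sum over $i$, and expand $d_{it}$ by (A4). We bound the resulting terms in $L^4$.

- The terms containing $\ell_i$ are independent and centered, so they contribute $O(m^{-1/2})$.
- The $h_i'(\varepsilon_{it})$ are bounded, independent and centered. Applying (A1) conditionally on $u_t$, the terms containing $u_{it}$ contribute $O(N^{-1/2})$.
- By Hölder's inequality and (A1), the terms containing $f_t$ and $\xi_t$ contribute at most
$$
\Big\|N^{-1/2}\sum_ih_i'(\varepsilon_{it})q_{it}a_i^\top\Big\|_8\|f_t\|_8+\Big\|N^{-1/2}\sum_ih_i'(\varepsilon_{it})q_{it}\hat\lambda_i^\top\Big\|_8\|\xi_t\|_8\lesssim\Big(N^{-1}\sum_i\rho_i^2\Big)^{1/2}.
$$
- The remainders $\omega_{it}$ contribute $O(N^{-1/2}\sum_i\rho_i^2)$.

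By (A3), $\max_t\|\hat x_t-x_t\|_4=O_p(\sqrt N\nu^2)=o_p(1)$. Define
$$
\Delta_t=\hat x_t\hat f_t^\top-x_tf_t^\top H^\top=(\hat x_t-x_t)\hat f_t^\top+x_t\xi_t^\top .
$$
Since $\|x_t\|_8\lesssim1$ and $\mu\to\infty$, we have $\max_t\|\Delta_t\|_2=o_p(1)$.

*Conclusion.* By (3), $E(x_tf_t^\top)=D_t$. Hence
$$
\hat D-E_3\hat D=\frac1n\sum_{t\in\mathcal T}(x_tf_t^\top-D_t)H^\top+\frac1n\sum_{t\in\mathcal T}(\Delta_t-E_3\Delta_t).
$$
The last average has conditionally independent centered summands, so it is $o_p(n^{-1/2})$. Together with the bias bound, this proves (5).

The matrices $x_tf_t^\top$, $t\in\mathcal T$, are independent of one another and of $H$, and have bounded fourth moments. Lyapunov's theorem gives the normal limit. If $D_t$ is constant, the law of large numbers and $n^{-1}\sum_t|\Delta_t|^2=o_p(1)$ give $\hat\Omega-\Omega=o_p(1)$.

If $\Gamma_t\equiv0$, then $x_t$ and $f_t$ are independent, and $\Omega_0$ is the average of $\operatorname{Var}(f_t)\otimes\operatorname{Var}(x_t)$. By (3) and the Cauchy–Schwarz inequality, $Eh_i(\varepsilon_{it})^2\ge L^{-2}$. Thus $\operatorname{Var}(x_t)\succeq L^{-2}Q_t^{-1}$, and $\lambda_{\min}(\Omega_0)$ is bounded away from zero. ∎

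### A.5 Proof of Theorem 2

In the first two constructions, take $\lambda_i=\sqrt{\mu/N}$.

*The term $\sqrt N/T$.* We use a Gaussian mixture, as is standard in dense regression. Let $k_4=E\varepsilon^4\ge1$ and $\vartheta=\min(1,\sqrt N/T)/(2\sqrt{k_4})$, and set $u_t=0$. Compare two hypotheses.

- Under $\mathbb P_0$, $\Gamma=0$ and $\zeta_t\sim N(0,1)$.
- Under $\mathbb P_1$, $\Gamma$ is drawn once from $N(0,\vartheta I_N/N)$, and $\zeta_t\sim N(0,1-\vartheta)$.

With prior probability tending to one, the second model belongs to $\mathcal M$ and has $|\Gamma|^2\ge\vartheta/2$, hence $\theta_1\ge\vartheta/2$.

Under both hypotheses, the data are the same function of the $T\times N$ shock matrix $\mathsf E$ and the factor path. The law of $\mathsf E$ is also the same. Given $\mathsf E$, the factor path is $N(0,I_T)$ under $\mathbb P_0$ and $N(0,I_T+\vartheta\Xi)$ under $\mathbb P_1$, where $\Xi=\mathsf E\mathsf E^\top/N-I_T$.

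The eigenvalues of $\vartheta\Xi$ are at least $-1/2$, and $x-\log(1+x)\le x^2$ on that range. Therefore
$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\tfrac12\vartheta^2E|\Xi|^2\le\frac{\vartheta^2k_4T^2}{2N}\le\frac18 .
$$
By Pinsker's inequality, the total variation distance is at most $1/4$. Every estimator thus errs by at least $\vartheta/4$, with probability at least $3/8-o(1)$, under some model in $\mathcal M$.

*The term $\mu^{-1/2}$.* Take $\gamma_i=N^{-1/2}$, $\zeta_t\sim N(0,1)$ and $u_t=0$, so that $\theta_1=1/2$. Replace $\zeta_t$ by $(1+\mu^{-1/2})\zeta_t$ and $u_{it}$ by $-N^{-1/2}\zeta_t$. The returns do not change, but the share becomes $\{1+(1+\mu^{-1/2})^2\}^{-1}$. The two shares differ by at least $\mu^{-1/2}/5$. Using whichever construction gives the larger separation proves the first claim.

*Normal shocks.* Apply Proposition 1 with $\Lambda_0=\sqrt{\mu/N}\,\mathbf 1$, $\Phi=I$ and $\Sigma=1$, first for $\Gamma=0$ and then for $\Gamma=N^{-1/2}\mathbf 1$. For large $\mu$, both models belong to $\mathcal M$. They give the same law of returns and have shares zero and one. ∎

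### A.6 Proof of Theorem 4

(a) Reveal $f_t$ to the statistician, which can only lower the risk. One observation is then equivalent to $(e,f)$, where $e=Y-\sqrt{\mu/N}\,\mathbf 1f$. Put
$$
X=N^{-1/2}\sum_iz_i\varepsilon_i,\qquad \Psi=N^{-1/2}\sum_iz_i\varphi(\varepsilon_i).
$$
We have $\varepsilon=e+Dzf/(J\sqrt N)$ and $\zeta=f-DX$. This change of variables is a composition of two shears, so its Jacobian is one. The density of $(e,f)$ is therefore $(2\pi)^{-1/2}e^{-\zeta^2/2}\prod_ip(\varepsilon_i)$.

Since $\partial X/\partial D=f/J$, the score for $D$ is
$$
-\frac{f\Psi}J+\zeta\Big(X+\frac{Df}J\Big)=\zeta\Big(X-\frac\Psi J\Big)+\frac DJ(\zeta f-X\Psi).
$$
Integration by parts gives $E\varphi(\varepsilon)=0$ and $E\{\varepsilon\varphi(\varepsilon)\}=1$. The score is thus centered, and its first term has variance $1-1/J$. By (A1), its second term has $L^2$ norm $O(|D|)$. The Fisher information per date is $\mathcal I(D)=1-1/J+O(|D|)$, uniformly in $N$.

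The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk below by the reciprocal of the sum of the average sample information and the prior information. The squared-cosine prior on $|D|\le b/\sqrt T$ has information $\pi^2T/b^2$. Hence
$$
\sup_{|D|\le b/\sqrt T}T\,E(\tilde D-D)^2\ge\{1-1/J+\pi^2/b^2+O(b/\sqrt T)\}^{-1},
$$
which proves (a).

(b) In the submodel, $\Omega_0=Eh(\varepsilon)^2+O(|D|)$, where $h$ is the common filter. The odd function $h^*(x)=\{Jx-\varphi(x)\}/(J-1)$ satisfies
$$
E(h^*\varepsilon)=1,\qquad E(h^*\varphi)=0,\qquad E(h^*)^2=J/(J-1).
$$
Odd smooth functions with compact support are dense among the odd functions in $L^2(p)$. The first two equations are linearly independent continuous constraints. Some such function $h_0$ therefore satisfies them exactly and is arbitrarily close to $h^*$. Integration by parts gives $Eh_0'=E(h_0\varphi)=0$, and symmetry gives $Eh_0=Eh_0''=0$. So $h_0$ is a filter.

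Append $bh_0$ to the dictionary of Proposition 2, which preserves (4). The vector $\mathcal A(M)$ is the minimum-norm solution of (3), so its length is at most $1/b$. The coefficients of the original functions are thus $O(1/b)$. The constraint $E(\varepsilon h)=1$ then forces the coefficient of $h_0$ to be $1+O(1/b)$. Hence $h\to h_0$ uniformly as $b\to\infty$, which proves (b). ∎
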